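\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AR}{\text{\rm A-Regret}}

\title{On the Memory Cost of Adaptive Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner has low adaptive regret if it competes with the best decision on every interval of time. The usual way to achieve this is to run several copies of a regret minimizer, called experts, that start at different times. For exp-concave losses and $T$ rounds, $O(\log T)$ experts give polylogarithmic adaptive regret. Lu and Hazan obtained regret $\tilde O(T^{\epsilon})$ with $O(\log\log T/\epsilon)$ experts, and asked whether another technique can do better.

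We determine the trade-off. With $K$ experts, the optimal expected adaptive regret against an oblivious adversary is $T^{1/2^K}$, up to logarithmic factors. The lower bound extends from reductions to arbitrary algorithms. We give a prediction problem in which about $S$ bits of memory suffice for low regret, while every algorithm with slightly fewer than $(K+1)S$ bits has adaptive regret $\Omega(T^{1/2^K})$. In the worst case, polylogarithmic adaptive regret therefore multiplies memory by $(1+o(1))\log_2\log_2T$. For smooth and strongly convex losses on $\reals^d$ we remove this factor: two vectors and polylogarithmically many scalars suffice.
\end{abstract}

\section{Introduction}

In online convex optimization a player repeatedly picks a point in a convex set and then pays a convex loss. Regret compares her total loss with that of the best fixed point. It says little about a changing environment, since a good start can hide a long stretch of poor play. Adaptive regret \cite{HS09} closes this gap by asking for low regret on every interval. It is also a standard route to bounds on dynamic regret \cite{Z03,BW21}, where the comparator moves.

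General methods for adaptive regret descend from Follow-the-Leading-History (FLH) \cite{HS09}. They keep about $\log T$ copies of a base algorithm, one for each time scale, and aggregate their predictions. Every copy has its own state, which for Online Newton Step is a $d\times d$ matrix. Batching can amortize the running time of the copies, but all of them still have to be stored.

Lu and Hazan \cite{LH22} reduced the number of copies to $O(\log\log T/\epsilon)$. For exp-concave losses this raises the regret from $O(\log^2T)$ to $\tilde O(T^\epsilon)$. They showed that the recursion behind their analysis cannot give much more, and left open whether a different method can. We study their question for all methods at once.

\bigskip
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
\centering
How small can adaptive regret be, given $K$ times the memory\\ that suffices for logarithmic regret?
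\end{minipage}}
\bigskip

In the worst case over problems, the answer is $T^{1/2^K}$ up to logarithmic factors. Each additional expert takes the square root of the regret, and no other use of the same memory does better.

\subsection{Summary of Results}

\paragraph{An algorithm for every budget.}
Given any base algorithm with regret $r$ for exp-concave losses, we obtain expected adaptive regret $O((r+\log T)\log T\cdot T^{1/2^K})$ with at most $K$ experts (Theorem~\ref{thm:upper}). Thus $\lceil\log_2(1/\epsilon)\rceil$ experts give regret $\tilde O(T^\epsilon)$, whatever the horizon. With $\lceil\log_2\log_2T\rceil$ experts we recover the regret bound that pruned FLH attains with $\Theta(\log T)$ experts.

\paragraph{An unconditional lower bound.}
The exponent $1/2^K$ is optimal for expert-based reductions, already for quadratic losses in the plane (Theorem~\ref{thm:black}). For an explicit problem of prediction under logarithmic loss, it is optimal among all algorithms, with memory counted in bits (Theorem~\ref{thm:space}). On that problem the exponent stays the same until there is room for one more whole expert.

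\paragraph{Two experts when the losses can be sketched.}
The lower bounds rest on the difficulty of noticing a change. For smooth and strongly convex losses on $\reals^d$, a small random projection can do this job. Two vectors and $O(\log^4T)$ scalars then give regret $O(\log^4T)$ on all intervals simultaneously, with high probability (Theorem~\ref{thm:two}).

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Result & Regret on an interval $I$ & Number of experts\\ \hline
\cite{HS09} & $O(\log^2T)$ & $O(\log T)$\\ \hline
\cite{LH22} & $O(|I|^{\epsilon}\log T/\epsilon)$ & $O(\log\log T/\epsilon)$\\ \hline
Theorem~\ref{thm:upper} & $O(T^{1/2^K}\log^2T)$ & $K$\\ \hline
Theorem~\ref{thm:upper} & $O(\log^2T)$ & $\lceil\log_2\log_2T\rceil$\\ \hline
Theorems~\ref{thm:space} and \ref{thm:black} & $\Omega(T^{1/2^K})$ for some $I$ & $K$, or as many bits\\ \hline
Theorem~\ref{thm:two} & $O(\log^4T)$ & $2$, and a sketch\\ \hline
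\end{tabular}
\caption{Adaptive regret for exp-concave losses, showing the dependence on the horizon. The last row is for smooth and strongly convex losses on $\reals^d$.}
\end{table}

The earlier algorithms in the table are deterministic, whereas ours are randomized and assume an oblivious adversary. Randomization is necessary: a deterministic reduction with $K$ experts has adaptive regret $\Omega(T^{1/(K+1)})$. We make no claim about general convex losses.

\subsection{Related Works}

\paragraph{Efficient adaptive regret.}
Pruned FLH \cite{HS09} has adaptive regret $O((r+\log T)\log T)$ with $O(\log T)$ experts, and remains a standard tool; see for example \cite{ABH26}. The schemes of \cite{GLL12,ZYJZ18} spend more experts to lower the regret, and \cite{DGS15} treats general bounded losses. The number of gradients and projections per round can be reduced to one \cite{ZXZZ25}, and time can be amortized by batching \cite{JC22}. Both methods still store logarithmically many iterates. The closest work to ours is \cite{LH22}.

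\paragraph{Restarts and random schedules.}
Randomly scheduled tests followed by restarts are used in non-stationary bandits \cite{AGO19}. Our first schedule follows \cite{WL21} in running copies of a black box on random dyadic intervals. It differs in that the sampling probability falls doubly exponentially with the number of copies already running. Our aggregation rule is a form of the specialist update \cite{FSSW97}. Restarting a running mean when a multiscale statistic becomes large appears in \cite{BW19}, for stochastic noise.

\paragraph{Learning with bounded memory.}
Memory--regret trade-offs for prediction with expert advice are studied in \cite{SWXZ22,PZ23,PR23}, and \cite{BGWWZ26} obtains interval regret of square-root order in that problem with polylogarithmic memory. We ask instead for the ratio between the memory needed for adaptive and for static regret. Our space bound uses the fact that inner products extract randomness \cite{CG88}, as does the lower bound for learning parities \cite{R16}.

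\paragraph{Dynamic regret.}
The rate $\tilde O(T^{1/3}\mathcal P^{2/3})$ for curved losses and path length $\mathcal P$ is due to \cite{BW21}. Recent reductions to switching and interval regret appear in \cite{WYYJWZ26,WZZ26}. We use the unbiased random comparators of \cite{WYYJWZ26}.

\subsection{Paper Outline}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:upper} gives the algorithm with $K$ experts, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:two} treats smooth and strongly convex losses. Section~\ref{sec:dyn} derives bounds on dynamic regret.

\section{Setting}\label{sec:setting}

In round $t=1,\dots,T$ the player picks $x_t$ in a convex set $\K$, possibly after seeing side information, and pays $\ell_t(x_t)$. The whole input is fixed in advance. Algorithms know $T$ and the current round. A comparator $u$ recommends a point $u_t\in\K$ in each round, and the regret against it on an interval $I$ is
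$$\text{Regret}_I(u)=\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(u_t)\big).$$
Comparators are fixed points of $\K$ everywhere except in Theorem~\ref{thm:space}, where they are rules that read the side information. The adaptive regret of a randomized player is
$$\AR=\sup_{\text{inputs}}\ \max_{I\subseteq[1,T]}\ \sup_u\ \E[\text{Regret}_I(u)].$$

A loss $\ell$ is $\alpha$-exp-concave if $e^{-\alpha\ell}$ is concave. Scaling the losses makes $\alpha=1$.

\begin{assumption}\label{as}
The losses are $1$-exp-concave. There is a deterministic base algorithm $\A$, incurring finite losses, with the following property. A copy of $\A$ started in any round $s$ has regret at most $r\ge1$ on every interval $[s,t]$, and regret at most $B\geq 0$ in every single round.
\end{assumption}

For Lipschitz losses on a bounded domain in $\reals^d$ we have $B=O(1)$. Online Newton Step has $r=O(d\log T)$, and gradient descent on strongly convex losses has $r=O(\log T)$ \cite{HAK07}.

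\begin{definition}
A \emph{$K$-expert reduction} starts and discards copies of an unknown base algorithm, with at most $K$ alive in any round. Every live copy receives every loss. The reduction plays in the convex hull of their predictions, and observes the predictions and the restriction of the loss to this hull.
\end{definition}

\begin{definition}
An \emph{algorithm with $M$ bits} carries a state in $\{0,1\}^M$ from one round to the next. It has free access to an unbounded random string, and its computation within a round is unrestricted.
\end{definition}

In the upper bounds we round $T$ up to a power of two, at least $4$, and put $h=\log_2(2T)$. The dyadic intervals are the sets $[(i-1)2^j+1,\,i2^j]\subseteq[1,T]$. There are fewer than $2T$ of them, and each round lies in exactly $h$.

\section{Adaptive Regret with $K$ Experts}\label{sec:upper}

\begin{algorithm}[t]
\caption{Restart-When-Ahead}\label{alg:rwa}
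\begin{algorithmic}[1]
\STATE Input: a regret bound $r$, and a schedule that starts and stops scouts.
\FOR{$t=1,\dots,T$}
\STATE If $t=1$ or an epoch has just ended, discard all experts and start a leader with weight $c=1$.
\STATE For each scout started in round $t$, move weight $\frac1{4T}$ from the leader to the scout.
\STATE Let $m_t$ be the leader's prediction. Let $x_t^{(j)}$ and $w_j$ be the prediction and weight of scout $j$. Play
$$x_t=\frac{c\,m_t+\sum_jw_jx_t^{(j)}}{c+\sum_jw_j}.$$
\STATE Multiply each $w_j$ by $\exp(\ell_t(m_t)-\ell_t(x_t^{(j)}))$, and set $W_t=c+\sum_jw_j$.
\STATE Remove the scouts that stop after round $t$, and add their weights to $c$.
\STATE If $W_t\ge e^r$, the epoch ends and is called \emph{won}. Otherwise it ends only if the schedule \emph{forces} a restart.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rwa} works in epochs. One expert, the \emph{leader}, runs throughout an epoch. The others, the \emph{scouts}, try to outperform it. Once the player is $r$ ahead of the leader, she has no regret on the epoch and can restart for free. The task of the schedule is to make this happen soon after the leader begins to play badly.

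A long-lived scout occupies a slot that a short-lived one may need. Suppose that $i$ slots are occupied with probability $q_i$, and that we aim for expected regret about $\lambda$. In that state we can tolerate a delay of $\lambda/q_i$, so the next slot needs to be in use only a fraction $q_i/\lambda$ of the time. This gives $q_{i+1}=q_i^2/\lambda$.

\paragraph{The schedule.} Put $k=K-1$, $\lambda=T^{1/2^K}$, $n=\lceil\sqrt T\rceil$ and
$$q_i=\lambda^{1-2^i}\quad(0\le i\le k),\qquad p_i=\frac{q_i}{\lambda h}\quad(0\le i<k),\qquad p_k=0.$$
Each dyadic interval $J$ draws an independent uniform $U_J\in[0,1]$ when it begins. If exactly $i$ dyadic intervals strictly containing $J$ are marked, we \emph{mark} $J$ when $U_J<p_i$. Each marked interval gets a scout, which runs from its first round until the interval or the epoch ends. Marks persist across epochs, so they do not depend on the losses.

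Let $N_t\le k$ be the number of marked intervals containing $t$. We force a restart after round $t$ if $n$ divides $t$ and $N_t=k$. The leader and the scouts are all copies of $\A$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, for every $K\ge1$, Algorithm~\ref{alg:rwa} with this schedule is a $K$-expert reduction with
$$\AR\le 11\,\big(2r+B+\ln(4T)\big)\,\log_2(2T)\cdot T^{1/2^K}.$$
It stores $O(K)$ scalars besides the experts, and the expected number of experts in any round is at most $2$. For $K=\lceil\log_2\log_2T\rceil$, the last factor in the bound is at most $2$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}

The first lemma holds for any schedule and for arbitrary predictions of the scouts.

\begin{lemma}\label{lem:wrap}
Suppose that the losses are $1$-exp-concave, each leader has regret at most $r$ on every prefix of its epoch, and at most $2T$ scouts are started.
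\begin{enumerate}
\item If a scout's total loss since its birth is at least $r+\ln(4T)$ below the leader's loss on the same rounds, the epoch is won.
\item Let $I$ be an interval, $I_0$ its intersection with the first epoch it meets, and $Z$ the total number of forced restarts. Then
$$\text{\rm Regret}_I(u)\le\sum_{t\in I_0}\big(\ell_t(m_t)-\ell_t(u_t)\big)+(Z+2)(r+1).$$
\end{enumerate}
\end{lemma}

\begin{proof}
In the first claim, the weight of that scout alone is at least $e^r$.

For the second, consider an epoch that starts in round $a$, and write $W_{a-1}=1$ for its initial weight. Transfers preserve the total weight and leave $c\ge1/2$. Hence $W_t\ge1/2$ and $W_{t-1}\le e^r$ in every round $t$ of the epoch. Exp-concavity gives
$$\ell_t(x_t)-\ell_t(m_t)\le\ln(W_{t-1}/W_t).$$
Summing, the player loses at most $r+1$ more than the leader on any interval of the epoch, in particular on $I_0$. On a prefix she loses at most $\ln2$ more, so her regret there is at most $r+1$. On a won epoch she loses at least $r$ less, so her regret is at most $0$. Finally, $I\setminus I_0$ consists of won epochs and at most $Z+1$ other prefixes of epochs.
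\end{proof}

\begin{lemma}\label{lem:marks}
We have $\Pr[N_t\ge i]\le q_i/i!$ for $0\le i\le k$. Moreover, $\E N_t\le1$ and $\E Z\le\lambda$.
\end{lemma}

\begin{proof}
If $N_t\ge i$, the $i$ longest marked intervals containing $t$ have $U$-values below $p_0,\dots,p_{i-1}$ respectively. A union bound gives
$$\Pr[N_t\ge i]\le\binom hi p_0\cdots p_{i-1}\le\frac{\lambda^{-(2^i-1)}}{i!}=\frac{q_i}{i!}.$$
Also $\E N_t\le hp_0\le1$. Since $\sqrt T=\lambda^{2^k}$, we get $\E Z\le\sqrt T\,q_k=\lambda$.
\end{proof}

It remains to bound the leader's regret on $I_0$. Fix a comparator $u$ and an interval $I$ with first round $s$. Condition on the values $U_J$ of all intervals that start before $s$. They determine the start of the epoch containing $s$. Hence they determine the predictions of its leader, which for the analysis we continue up to round $T$.

Put $\theta=2r+\ln(4T)$. Cut $[s,T]$ into consecutive \emph{segments} $\sigma_1,\sigma_2,\dots$, closing each one as soon as this leader's regret against $u$ on it reaches $\theta$. An unfinished remainder may be left over. Every prefix of a segment or of the remainder has regret at most $\theta+B$. Every nonempty suffix of a segment has positive regret. Let $X$ be the number of segments that end before the last round of the epoch. The leader's regret on $I_0$ is at most $(X+1)(\theta+B)$.

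\begin{lemma}\label{lem:delay}
$\E[X+1]\le8\lambda h$.
\end{lemma}

\begin{proof}
Call a dyadic interval \emph{new} if it starts in round $s$ or later. Suppose that a new marked interval contains $\sigma_j$. From its first round to the end of $\sigma_j$, the leader has regret at least $\theta$ and its scout has regret at most $r$. By Lemma~\ref{lem:wrap} the epoch is over by the end of $\sigma_j$, so $X<j$.

Let $J_j$ be the smallest dyadic interval containing $\sigma_j$. These intervals are distinct, because $\sigma_j$ contains both middle rounds of $J_j$ unless $J_j$ is a single round. At most $h$ of them are not new, since those contain $s$. They are all determined by the conditioning, so the new ones have independent uniform $U$-values.

Call a marked interval \emph{old} if it starts before $s$ and contains $s$. Let $i\le N_s$ be the number of old intervals.

\emph{Case $i<k$.} Suppose that $J_j$ is new and $U_{J_j}<p_i$. Either a new interval strictly containing $J_j$ is marked, or at most $i$ intervals strictly containing it are marked. In the second case $J_j$ itself is marked, as $p_0\ge p_1\ge\cdots$. In both cases $X<j$. Thus the conditional probability of $X\ge j$ is at most $(1-p_i)^{j-h}$ for $j>h$, and the conditional mean of $X$ is at most $h+1/p_i$.

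\emph{Case $i=k$.} Let $s'$ be the first multiple of $n$ with $s'\ge s$. At most $n$ segments start by round $s'$. If $s'>T$, or if all old intervals contain $s'$, the epoch is over by round $s'$ and $X\le n$. Otherwise $k\ge1$, and each $J_j$ with $j>n$ lies in at most $k-1$ old intervals. The argument of the first case then bounds the conditional mean of $X$ by $n+h+1/p_{k-1}$.

Now remove the conditioning and apply Lemma~\ref{lem:marks}. With the last term absent when $k=0$,
$$\E X\le h+\sum_{i<k}\frac{q_i}{i!\,p_i}+q_kn+\frac{q_k}{p_{k-1}}\le h+e\lambda h+2\lambda+\lambda h\le8\lambda h-1.\qedhere$$
\end{proof}

The three lemmas give
$$\E[\text{Regret}_I(u)]\le8\lambda h(\theta+B)+(\lambda+2)(r+1)\le11\lambda h(\theta+B).$$
Round $t$ uses at most $1+N_t\le K$ experts. Besides them, only their weights and the marked intervals containing $t$ are stored. This proves Theorem~\ref{thm:upper}.

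\section{Limits of Bounded Memory}\label{sec:lower}

An algorithm need not divide its memory into experts. It could compress them, merge them, or keep unrelated statistics. The next theorem shows that in general none of this improves the exponent.

\begin{theorem}\label{thm:space}
Let $K,S\ge1$ and $T\ge60^{2^K}$. There is a problem of binary prediction under logarithmic loss, with side information and $K+2$ comparators, such that:
\begin{enumerate}
\item A base algorithm with $S+O(\log(K+1))$ bits satisfies Assumption~\ref{as} on all inputs, with $r=O(K\log T)$ and $B=\ln T$.
\item Every algorithm with at most $(K+1)(S-7\log_2T)$ bits has $\AR\ge\frac1{120}T^{1/2^K}-1$.
\end{enumerate}
\end{theorem}

The base algorithm below makes only three different predictions. The weights of Algorithm~\ref{alg:rwa} are determined by the past marks, labels and predictions, so it needs $KS$ bits plus an amount that does not depend on $S$. Consequently, for $K<c<K+1$ and large $S$, the best adaptive regret with $cS$ bits on this problem is $\tilde\Theta(T^{1/2^K})$.

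For $K=\lfloor\log_2\log_2T-2\log_2\log_2\log_2T\rfloor$, the lower bound grows faster than any power of $\log T$. The factor $\log_2\log_2T$ in Theorem~\ref{thm:upper} is thus optimal for polylogarithmic regret, including its leading constant.

For reductions, the same bound holds in ordinary online convex optimization. The proof is in Appendix~\ref{app:black}.

\begin{theorem}\label{thm:black}
Consider the losses $\ell_t(x)=\frac12\|x\|^2-\langle y_t,x\rangle$ with $\|y_t\|\le1$ on $\K=[0,1]^2$. For every $K$-expert reduction there is a base algorithm with $r=O(\log T)$ and $B=O(1)$ for which
$$\AR\ge\tfrac1{120}T^{1/2^K}-1.$$
For deterministic reductions the bound is $\frac1{10}T^{1/(K+1)}-1$. On $\K=\reals^2$, the bound for randomized reductions holds with $K+1$ in place of $K$ in the exponent.
\end{theorem}

\subsection{A Covering Lemma}

Let $R=\lfloor T^{1/2^K}/60\rfloor\geq 1$ and $\Lambda=12R$. Take a tree with levels $0,\dots,K+1$, in which a node of level $j$ has $b_j$ children, where
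$$b_0=\Lambda,\qquad b_j=\Lambda^{2^{j-1}}\quad(1\le j\le K).$$
Each node of level $j$ is an interval of $L_j$ rounds. A leaf has $L_{K+1}=2$ rounds. A node of level $j\le K$ consists of a \emph{lead-in} of $b_jL_{j+1}$ rounds, then its children in order, then one last round. The root starts in round $1$, and it fits in the horizon because
$$L_0\le2\cdot3^{K+1}\Lambda^{2^K}\le(5\Lambda)^{2^K}\le T.$$

Suppose that a random set of nodes is declared \emph{covered}. Let $V$ be a node of level $j\in[1,K]$ and let $a\le b_j$. Write $I(V,a)$ for the union of the children $a,\dots,b_j$ of $V$. Write $D(V,a)$ for the number of indices $i\ge a$ such that the children $a,\dots,i$ are all uncovered.

\begin{lemma}\label{lem:tree}
Suppose that the expected number of uncovered nodes of level $1$ is at most $R$, and that $\E D(V,a)\le R$ for all $V$ and $a$. Then there is a path $v_1\supset\dots\supset v_{K+1}$ through levels $1,\dots,K+1$ whose nodes are all covered with probability at least $1/T$.
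\end{lemma}

\begin{proof}
Let $V$ have $b$ children, of which $c$ are covered. The uncovered children form $c+1$ runs, of lengths $d_0,\dots,d_c\ge0$. By Cauchy--Schwarz,
$$\frac{(b+1)^2}{c+1}\le\sum_i(d_i+1)^2=(b+1)+2\sum_aD(V,a).$$
Hence $\E[b/(c+1)]\le1+2R\le3R$.

Choose a uniformly random path, independent of the covered set. Let $E_j$ be the event that $v_1,\dots,v_j$ are covered, let $P_j=\Pr[E_j]$, and let $c$ count the covered children of $v_j$. Then $P_{j+1}=\E[\one_{E_j}c/b_j]$. By Cauchy--Schwarz again,
$$P_j^2\le\E\Big[\one_{E_j}\frac{c+1}{b_j}\Big]\,\E\Big[\frac{b_j}{c+1}\Big]\le3R\Big(P_{j+1}+\frac{P_j}{b_j}\Big).$$
We claim that $P_j\ge\frac12\Lambda^{1-2^{j-1}}$. For $j=1$ we have $P_1\ge1-R/b_0\ge\frac12$. If the claim holds for $j$, then $P_j/(3R)\ge2/b_j$. The display then gives $P_{j+1}\ge P_j/b_j$, which is the claim for $j+1$. So $P_{K+1}\ge\Lambda^{-2^K}\ge1/T$, and some fixed path does at least as well as the random one.
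\end{proof}

\subsection{Proof of Theorem \ref{thm:space}}

\paragraph{The problem.}
In round $t$ the player sees $z_t\in\{0,1\}^S$, predicts a distribution $x_t$ on $\{0,1\}$, sees a label $y_t$, and pays $-\ln x_t(y_t)$. This loss is $1$-exp-concave. For a node $v=[s,t]$, its \emph{key} is $w_v=z_s$ and its \emph{answer} is $\langle w_v,z_t\rangle\bmod2$. By the label of $v$ we mean the label of its last round.

Comparator $j\in\{1,\dots,K+1\}$ predicts the answer with certainty in the last round of each node of level $j$, and predicts uniformly in all other rounds. Comparator $0$ always predicts uniformly.

\paragraph{The base algorithm.}
It stores a level $j$, initially $K+1$, and at most one key. While $j\ge1$, it stores the key whenever a node of level $j$ begins, and gives the answer probability $1-1/T$ when that node ends. If the label differs from the answer, it counts an error, erases the key and lowers $j$ by one. In all other rounds it predicts uniformly.

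There are at most $K+1$ errors, each costing $\ln T$. The correct answers cost at most $2$ in total. This bounds the regret against comparator $0$. Now let comparator $j^*\ge1$ have finite loss on an interval that starts with the algorithm. The stored level never falls below $j^*$ on this interval. Among the nodes of level $j^*$ that end in the interval, all but $K+2$ also start in it and contain no error. Each of those contains a whole node of the stored level, and hence a correct answer. The regret is therefore at most $(K+1)\ln T+(K+2)\ln2+2$. This proves the first part.

\paragraph{Covered nodes.}
Consider an algorithm with $M\le(K+1)(S-7\log_2T)$ bits and adaptive regret $A$. Under the input distribution $\D$, the label of each node of level $1$ is its answer. All other labels and all strings $z_t$ are independent and uniform. We fix the algorithm's random string, and average over it only at the end.

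Let $\xi_v$ be the state with which the algorithm enters the last round of $v$. Define
$$\mathcal L_v(\xi)=\{w:\ \Pr_\D[w_v=w\mid\xi_v=\xi]\ge T^{-6}\},$$
taking this list to be empty if $\xi$ has probability zero. It has at most $T^6$ elements. Call $v$ \emph{covered} if $w_v\in\mathcal L_v(\xi_v)$.

\begin{lemma}\label{lem:count}
Under $\D$, any fixed path $v_1\supset\dots\supset v_{K+1}$ is entirely covered with probability at most $T^{-2}$.
\end{lemma}

\begin{proof}
Let $Y$ be the input from the last round of $v_{K+1}$ up to, but excluding, the last round of $v_1$. The $K+1$ keys are uniform, independent of each other, and independent of $Y$. Together, $Y$ and $\xi_{v_{K+1}}$ determine every $\xi_{v_j}$. So, given $Y$, the path can be covered only if the tuple of keys lies in a fixed set of size at most $2^MT^{6(K+1)}$. This has probability at most $2^{M-(K+1)S}T^{6(K+1)}\le T^{-(K+1)}$.
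\end{proof}

\begin{lemma}\label{lem:extract}
Let $v$ have last round $t$. Let $E$ be an event, determined by the input before round $t$, on which $v$ is uncovered. Let $G$ take values in $[0,1]$. Then $\E_\D[\one_EG(\xi_v,z_t,y)]$ changes by at most $T^{-3}$ when $y$ is changed from the answer of $v$ to an independent uniform bit.
\end{lemma}

\begin{proof}
Let $\pi(\xi,w)=\Pr_\D[E,\ \xi_v=\xi,\ w_v=w]$ and $P(\xi)=\Pr_\D[\xi_v=\xi]$. Then $\pi(\xi,w)\le T^{-6}P(\xi)$ and $\sum_w\pi(\xi,w)\le P(\xi)$. With $z$ uniform, the difference of the two expectations is
$$\sum_\xi\E_z\Big[\frac{G(\xi,z,0)-G(\xi,z,1)}2\sum_w\pi(\xi,w)(-1)^{\langle w,z\rangle}\Big].$$
By Cauchy--Schwarz and Parseval, its absolute value is at most $\sum_\xi(\sum_w\pi(\xi,w)^2)^{1/2}\le T^{-3}$.
\end{proof}

\paragraph{Uncovered nodes cause regret.}
In a round with an independent uniform label, the expected loss of any prediction is at least $\ln2$. In every round, the loss is at least $1-x_t(y_t)$.

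First take comparator $1$ under $\D$. By Lemma~\ref{lem:extract}, the expected loss in the last round of a node $v$ of level $1$ is at least $\frac12\Pr_\D[v\text{ is uncovered}]-T^{-3}$, while the comparator pays zero. Hence
\begin{equation}\label{eq:one}
\E_\D[\text{Regret}_{[1,T]}(1)]\ge\tfrac12\,\E_\D[\text{number of uncovered nodes of level }1]-1/T.
\end{equation}

Next fix a node $V$ of level $j\in[1,K]$ with children $c_1,\dots,c_b$, and fix $a\le b$. Let $\D_l$ be the same as $\D$, except that $c_l,\dots,c_b$ are also labeled by their answers. Covering is still defined by the lists computed under $\D$. For $i\ge a$, let $E_i$ be the event that $c_a,\dots,c_i$ are uncovered. Put $F_i=\one_{E_i}(1-x_t(y_t))$, where $t$ is the last round of $c_i$.

We compare $\D_l$ with $\D_{l+1}$ for $a\le l\le i$. Both agree with $\D$ until the label of $c_l$ is drawn. Under both, the input on $c_{l+1},\dots,c_i$ has the same law and is independent of the past. Moreover, $F_i$ is $\one_{E_l}$ times a function of this later input, the state $\xi_{c_l}$, and the input $(z,y)$ of the last round of $c_l$. After averaging over the later input, both expectations of $F_i$ take the form $\E[\one_{E_l}G(\xi_{c_l},z,y)]$ with the same $G$. By Lemma~\ref{lem:extract} they differ by at most $T^{-3}$. Summing over $l$,
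$$\E_{\D_a}F_i\ge\E_{\D_{i+1}}F_i-T^{-2}=\tfrac12\Pr_\D[E_i]-T^{-2}.$$
Under $\D_a$, comparator $j+1$ pays zero in the last rounds of $c_a,\dots,c_b$, and all other labels in $I(V,a)$ are uniform. Summing over $i$ gives
\begin{equation}\label{eq:two}
\E_{\D_a}[\text{Regret}_{I(V,a)}(j+1)]\ge\tfrac12\,\E_\D D(V,a)-1/T.
\end{equation}

Now average over the random string. The left sides of \eqref{eq:one} and \eqref{eq:two} become at most $A$. If $2A+1\le R$, then Lemma~\ref{lem:tree} applies and contradicts Lemma~\ref{lem:count}. So $A>(R-1)/2\ge T^{1/2^K}/120-1$, which proves Theorem~\ref{thm:space}.

\section{Two Experts for Smooth and Strongly Convex Losses}\label{sec:two}

In the problem above, testing a time scale takes as much memory as learning it. We now consider losses for which testing is much cheaper. Each $\ell_t$ is $1$-strongly convex and $\kappa$-smooth on $\K=\reals^d$, with $\|\nabla\ell_t(0)\|\le1$. By the last part of Theorem~\ref{thm:black}, reductions still need $\Omega(\log\log T)$ experts for polylogarithmic regret on this class.

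\begin{theorem}\label{thm:two}
For these losses there is an algorithm that keeps two vectors in $\reals^d$ and $O(\log^4T)$ scalars between rounds, and uses one gradient and two function values per round. With probability at least $1-1/T$, its regret is $O(\kappa^3\log^4T)$ simultaneously on all intervals and against all $u\in\reals^d$. In addition, $\AR=O(\kappa^3\log^4T)$.
\end{theorem}

\paragraph{The experts.}
In an epoch that starts in round $a$, the leader runs gradient descent:
$$m_a=0,\qquad g_t=\nabla\ell_t(m_t),\qquad m_{t+1}=m_t-g_t/n_t,\qquad n_t=t-a+1+\kappa.$$
Put $y_t=m_t-g_t$. There is one scout. It stores the mean $z_t$ of the points $y_\tau$ seen since its birth, initially $0$, and predicts $m_t+(z_t-m_t)/\kappa$. We run Algorithm~\ref{alg:rwa} on the scaled losses $\ell_t/(25\kappa^2)$, with $r=\ln T$ and no forced restarts.

For an interval $J=[s,t]$ with $s\ge a$, define
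$$\rho_\tau(u)=\tfrac12\|m_\tau-y_\tau\|^2-\tfrac12\|u-y_\tau\|^2,\qquad\rho_J(u)=\sum_{\tau\in J}\rho_\tau(u),\qquad\rho^*(J)=\max_u\rho_J(u),$$
$$Q(J)=\frac{(n_s-1)\,n_t}{2|J|}\,\|m_{t+1}-m_s\|^2.$$
The next lemma says that $\rho$ bounds the leader's regret, that it can be read from the leader's displacement, and that a scout can profit from it. It is proved in Appendix~\ref{app:leader}.

\begin{lemma}\label{lem:leader}
All predictions have norm at most $4$, and the hypotheses of Lemma~\ref{lem:wrap} hold for the scaled losses. With $\theta=100\kappa^3\ln(4T)$, for all $u\in\reals^d$:
\begin{enumerate}
\item $\ell_t(m_t)-\ell_t(u)\le\rho_t(u)\le\theta$.
\item $Q(J)\le\rho^*(J)\le Q(J)+\theta$.
\item If a scout is born in the first round of $J$, the schedule keeps it throughout $J$, and $\rho_J(u)\ge\theta$, then the epoch is over by the end of $J$.
\end{enumerate}
\end{lemma}

\paragraph{The sketch.}
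We use the Johnson--Lindenstrauss lemma with limited independence \cite{CW09,KMN11}. Let $\Phi$ have $p=O(\varepsilon^{-2}\log(1/\delta))$ rows, with uniform entries $\pm p^{-1/2}$ that are $O(\log(1/\delta))$-wise independent. For suitable constants, each fixed $x$ satisfies $|\|\Phi x\|^2-\|x\|^2|\le\varepsilon\|x\|^2$ with probability at least $1-\delta$. We take $\varepsilon=1/(49h)$ and $\delta=T^{-5}$. Then $p=O(\log^3T)$, and $\Phi$ is described by $O(\log T)$ words of $O(\log(dT))$ bits.

Define $\hat Q(J)$ as $Q(J)$, with $\Phi m_{t+1}-\Phi m_s$ in place of $m_{t+1}-m_s$. Call an interval \emph{aligned} if it is a prefix of a dyadic interval. The aligned intervals containing the current round have at most $h$ different first rounds $s$. Storing $\Phi m_s$ for these takes $O(\log^4T)$ scalars, and lets us evaluate $\hat Q$ on every aligned interval of the epoch as it ends.

\begin{algorithm}[t]
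\caption{Schedule with One Scout}\label{alg:two}
\begin{algorithmic}[1]
\STATE Set $\gamma=7\theta$. Each epoch is divided into phases, the first of which starts with the epoch.
\STATE At the start of a phase, draw $i$ uniformly from $\{1,\dots,2h\}$ and replace the scout by a new one.
\STATE After each round $t$:
\IF{an aligned interval $[s,t]$ inside the phase has $\hat Q([s,t])\ge(2h+1)\gamma$}
\STATE The phase is complete. Start a new phase in round $t+1$.
\ELSIF{an aligned interval $[s,t]$ inside the scout's lifetime has $\hat Q([s,t])\ge i\gamma$}
\STATE Replace the scout by a new one in round $t+1$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:two} gives the schedule. The threshold is random because a known threshold can be exploited: short bursts that just cross it would keep replacing the scout before it gains anything. We show that such interference can spoil only $\log_2T$ of the thresholds.

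\subsection{Proof of Theorem \ref{thm:two}}

The leader's path is determined by the first round of its epoch. Over all possible epochs there are thus at most $T^3$ displacements $m_{t+1}-m_s$, all fixed in advance. With probability at least $1-T^{-2}$, we have $|\hat Q-Q|\le\varepsilon Q$ for all of them. Condition on such a $\Phi$.

Fix the start of an epoch, and continue its leader and its phases up to round $T$. The phase boundaries do not depend on the thresholds drawn.

Let $J$ be an aligned interval inside a phase, and let $J^-$ be $J$ without its last round. If $J^-$ is nonempty, then it is aligned and $\hat Q(J^-)<(2h+1)\gamma$. Lemma~\ref{lem:leader} gives
\begin{equation}\label{eq:phase}
Q(J)\le\rho^*(J)\le2(2h+1)\gamma+2\theta\le49h\theta.
\end{equation}
So $|\hat Q(J)-Q(J)|\le\theta$, and therefore
\begin{equation}\label{eq:close}
|\hat Q(J)-\rho^*(J)|\le2\theta.
\end{equation}

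\begin{lemma}\label{lem:phase}
Each complete phase has at least $h$ values of $i$ with the following property. If the epoch reaches this phase and draws $i$, then it ends within the phase.
\end{lemma}

\begin{proof}
For $1\le i\le2h+1$, let $\nu_i$ be the least length of an aligned interval in the phase with $\hat Q\ge i\gamma$. These lengths exist because the phase is complete, and $1\le\nu_1\le\dots\le\nu_{2h+1}\le T$. So at least $h$ values $i\le2h$ satisfy $\nu_{i+1}<2\nu_i$. Suppose that one of them is drawn.

Let $J=[s,t]$ attain $\nu_{i+1}$. By \eqref{eq:close}, some $u$ has $\rho_J(u)\ge(i+1)\gamma-2\theta$. We may assume that the epoch reaches round $t$. Cut $J$ into pieces, starting a new piece at each birth of a scout in $(s,t]$. A piece between two such births contains the aligned interval that caused the second birth, so its length is at least $\nu_i$. Since $|J|<2\nu_i$, there is at most one such piece. Hence there are at most three pieces in all.

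Let $[s,t_1]$ be the first piece. Its scout was born by round $s$ and was not replaced before round $t_1$. So $\hat Q([s,t_1-1])<i\gamma$ if $t_1>s$. By \eqref{eq:close} and Lemma~\ref{lem:leader}, $\rho_{[s,t_1]}(u)\le i\gamma+3\theta$ in all cases.

The remaining pieces therefore contribute at least $\gamma-5\theta=2\theta$ to $\rho_J(u)$. There are at most two of them, so one contributes at least $\theta$. That piece begins with the birth of a scout, which is kept throughout it. By Lemma~\ref{lem:leader} the epoch ends by round $t$.
\end{proof}

The thresholds are independent, so an epoch outlasts $3h$ phases with probability at most $2^{-3h}\le T^{-3}$. There are at most $T$ epochs. With total probability at least $1-2T^{-2}\ge1-1/T$, the sketch is accurate and every epoch meets at most $3h$ phases.

On this event, any interval inside an epoch splits into at most $3h$ parts, each inside one phase. Each part splits into at most $2h$ dyadic intervals. By \eqref{eq:phase} and Lemma~\ref{lem:leader}, the leader's regret on the interval is at most $6h^2\cdot49h\theta=O(\kappa^3\log^4T)$. Lemma~\ref{lem:wrap} with $Z=0$ adds $O(\kappa^2\log T)$ after undoing the scaling. Off this event the regret is $O(\kappa T)$, since the predictions are bounded. This gives the bound in expectation.

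The only vectors kept are $m_t$ and $z_t$. This proves Theorem~\ref{thm:two}.

\paragraph{Running time.}
Applying $\Phi$ takes $O(d\log^4T)$ word operations. As in \cite{JC22}, we can group the rounds into blocks of length $\Theta(\log^4T)$ and run the algorithm on the block averages, which belong to the same class. This needs one more vector to accumulate the gradient. It gives amortized time $O(d)$ per round, memory $O(d+\log^4T)$, and adaptive regret $O(\kappa^3\log^8T)$.

\section{Dynamic Regret with Few Experts}\label{sec:dyn}

Our bounds on expected interval regret imply bounds on dynamic regret for smooth losses. The argument is the unbiased rounding of \cite{WYYJWZ26}, which we include for completeness.

\begin{corollary}
Let the losses be $H$-smooth, and let an algorithm have $\AR\le A$. Fix $u_1,\dots,u_T$ with path length $\mathcal P=\sum_t\|u_{t+1}-u_t\|$, such that $\K$ contains the ball of radius $\delta_0$ around each $u_t$. Then
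$$\E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_t)\big)=O\Big(A(1+\mathcal P/\delta_0)+(HT)^{1/3}(A\mathcal P)^{2/3}\Big).$$
In particular, for bounded comparators and with the other parameters fixed, expected dynamic regret $\tilde O(1+T^{1/3}\mathcal P^{2/3})$ is attained with $\lceil\log_2\log_2T\rceil$ copies of Online Newton Step for exp-concave losses. In the setting of Theorem~\ref{thm:two}, where $\delta_0=\infty$, it is attained with two vectors and a sketch.
\end{corollary}

\begin{proof}
Assume $\mathcal P>0$ and fix $0<\delta\le\delta_0$. Split $[1,T]$ greedily into at most $1+\mathcal P/\delta$ intervals, each of internal path length at most $\delta$. In an interval starting at $s$, select a round $\tau>s$ with probability $\|u_\tau-u_{\tau-1}\|/\delta$, and select no round with the remaining probability. Put
$$v_t=u_s+\delta\,\frac{u_\tau-u_{\tau-1}}{\|u_\tau-u_{\tau-1}\|}$$
if a round $\tau\le t$ was selected, and $v_t=u_s$ otherwise. Then $v_t\in\K$, $\E v_t=u_t$ and $\E\|v_t-u_t\|^2\le\delta^2$. Smoothness gives $\E\ell_t(v_t)\le\ell_t(u_t)+H\delta^2/2$.

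The sequence $v$ is independent of the algorithm and has at most $2(1+\mathcal P/\delta)$ constant pieces. The expected dynamic regret is thus at most $2A(1+\mathcal P/\delta)+HT\delta^2/2$. Take $\delta=\min\{\delta_0,(A\mathcal P/(HT))^{1/3}\}$.
\end{proof}

\section{Conclusion}

For exp-concave losses, $K$ times the memory of a base algorithm with logarithmic regret buys expected adaptive regret $\tilde O(T^{1/2^K})$, and there are problems on which no algorithm achieves a better exponent. This answers the question of Lu and Hazan for such losses. For smooth and strongly convex losses on $\reals^d$, a sketch takes over the search across time scales, and two experts are enough.

The hard problem in Theorem~\ref{thm:space} was built for the purpose. It is open whether online linear regression also needs a growing memory overhead, and whether Theorem~\ref{thm:two} extends to non-smooth or constrained problems.

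\appendix

\section{Proof of Theorem \ref{thm:black}}\label{app:black}

We may assume $T\ge60^{2^K}$ for the first claim, which is otherwise trivial. Use the tree of Section~\ref{sec:lower}, and put $\Delta_j=L_j^{-1/2}$.

\paragraph{The inputs.}
The \emph{null} sequence has $y_t=(\Delta_1,0)$ on the nodes of level $1$, and $y_t=0$ elsewhere. For a node $V$ of level $j\in[1,K]$ and $a\le b_j$, the sequence $(V,a)$ differs from it only in the second coordinate. That coordinate is $-\Delta_{j+1}$ on the lead-in of $V$ and $+\Delta_{j+1}$ on $I(V,a)$. The minimizer of $\ell_t$ is the coordinatewise positive part $[y_t]_+$.

\paragraph{The base algorithms.}
Each sequence comes with its own base algorithm. A copy predicts $[y_t]_+$, with two exceptions. Its first coordinate is $0$ until it has lived through a whole node of level $1$. For the sequence $(V,a)$, its second coordinate is $0$ unless it was born after the first round of $V$ and has already lived through a whole child of $V$ in $I(V,a)$.

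The regret splits over the two coordinates. Playing $0$ instead of $\Delta_i$ on a node of level $i$ costs $L_i\Delta_i^2/2=1/2$. The first coordinate is wrong on at most two nodes, so it contributes at most $1$. The same holds for the second coordinate if the copy was born after the first round of $V$. For any other copy, all partial sums of the second coordinate of $y_t$ since its birth are nonpositive, so $0$ is the best constant. The regret of a copy on its sequence is thus at most $2$.

If a copy ever sees a loss that deviates from its sequence, it switches to a fresh run of gradient descent. So it has $r=O(\log T)$ and $B=O(1)$ on all inputs, with constants that do not depend on $(V,a)$.

\paragraph{Covered nodes.}
Consider the run on the null sequence. A node of level $1$ is covered if some copy is alive throughout it. A deeper node is covered if some copy born after the first round of its parent is alive throughout it. On a fully covered path, the covering copies have different birth times and are all alive during the leaf. This would take $K+1$ copies, so no path is ever fully covered.

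Let $A$ be the largest adaptive regret of the reduction over these base algorithms. If a node of level $1$ is uncovered, all copies predict $0$ in the first coordinate throughout the next node of level $1$, if there is one. Compare with $(\Delta_1,0)$ on the union of the nodes of level $1$, where it minimizes every loss. This shows that the expected number of uncovered nodes of level $1$ is at most $2A+1$.

Now run the reduction on $(V,a)$ with the same random bits. Until the first covered child in $I(V,a)$ has ended, all copies make the same predictions as in the null run. These have second coordinate $0$, so the losses agree on their convex hull, and by induction the two runs coincide. The point $(\Delta_1,\Delta_{j+1})$ minimizes every loss on $I(V,a)$, and the regret against it is at least $D(V,a)/2$. Hence $\E D(V,a)\le2A$. By Lemma~\ref{lem:tree} we must have $2A+1>R$, which gives the first claim.

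\paragraph{Deterministic reductions.}
Put $A_0=T^{1/(K+1)}/10-1$, which we may assume is positive. Use the same construction with every $b_j$ equal to $b=\lfloor2A_0\rfloor+2$. The tree fits, since $2(3b)^{K+1}\le2(3/5)^{K+1}T\le T$. If $A\le A_0$, the two bounds above hold without expectations, and both are smaller than $b$. Then every internal node has a covered child. This produces a fully covered path, a contradiction.

\paragraph{The domain $\reals^2$.}
Take $R=\lfloor T^{1/2^{K+1}}/60\rfloor$, which we may assume is at least $1$. Lengthen the lead-in of each node of level $j$ to $b_j^2L_{j+1}$ rounds, and set the second coordinate of $y_t$ to $0$ outside $I(V,a)$. The tree fits, since $2\cdot3^{K+1}\Lambda^{2^{K+1}}\le T$, and the proof of Lemma~\ref{lem:tree} is unchanged. A copy born by the first round of $V$ now has regret at most
$$\frac{(b_jL_{j+1}\Delta_{j+1})^2}{2b_j^2L_{j+1}}=\frac12$$
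in the second coordinate. The rest of the proof is the same. \qed

\section{Proof of Lemma \ref{lem:leader}}\label{app:leader}

\paragraph{Boundedness.}
For $\eta\le1/\kappa$, the map $x\mapsto x-\eta\nabla\ell_t(x)$ is $(1-\eta)$-Lipschitz and sends $0$ to a point of norm at most $\eta$. By induction $\|m_t\|\le1$. It follows that $\|g_t\|\le2\kappa$ and $\|y_t\|,\|z_t\|\le3\kappa$, and that all predictions have norm at most $4$. On the ball of radius $4$ the gradients have norm at most $5\kappa$, so $\ell_t/(25\kappa^2)$ is $1$-exp-concave there.

\paragraph{The first claim.}
Expanding the definition gives $\rho_t(u)=\langle g_t,m_t-u\rangle-\frac12\|m_t-u\|^2$. By strong convexity this is at least $\ell_t(m_t)-\ell_t(u)$. Also $\rho_t(u)\le\frac12\|g_t\|^2\le\theta$.

\paragraph{The second claim.}
Whenever $m'=m+(y-m)/n$, direct expansion gives
\begin{equation}\label{eq:id}
\|m-y\|^2-\|u-y\|^2=(n-1)\|m-u\|^2-n\|m'-u\|^2+\|m-y\|^2/n.
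\end{equation}
The leader's update has this form. Summing over $J=[s,t]$,
\begin{equation}\label{eq:sum}
\rho_J(u)=\frac{n_s-1}2\|m_s-u\|^2-\frac{n_t}2\|m_{t+1}-u\|^2+\sum_{\tau\in J}\frac{\|g_\tau\|^2}{2n_\tau}.
\end{equation}
Since $n_t-(n_s-1)=|J|$, the maximum over $u$ of the first two terms is $Q(J)$. The last term lies between $0$ and $2\kappa^2\ln(T+1)\le\theta$.

\paragraph{The hypotheses of Lemma \ref{lem:wrap}.}
An average of the losses is $1$-strongly convex and has gradient of norm at most $1$ at the origin, so its minimizer lies in the unit ball. By \eqref{eq:sum} with $s=a$, the leader's regret on a prefix is therefore at most $\kappa/2+2\kappa^2\ln(T+1)\le25\kappa^2\ln T$. At most one scout is started in each round.

\paragraph{The third claim.}
Smoothness gives
$$\ell_t(m_t)-\ell_t\big(m_t+(z_t-m_t)/\kappa\big)\ge\rho_t(z_t)/\kappa.$$
The scout's mean $z_t$ obeys \eqref{eq:id} with $n=1,2,\dots$, and $\|z_t-y_t\|\le6\kappa$. Summing over $J$,
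$$\sum_{t\in J}\rho_t(z_t)\ge\rho_J(u)-18\kappa^2(1+\ln T)\ge82\kappa^3\ln(4T).$$
In the scaled losses, the scout is therefore ahead of the leader by at least $\frac{82}{25}\ln(4T)\ge r+\ln(4T)$ at the end of $J$. By Lemma~\ref{lem:wrap}, the epoch is over by then. \qed

\end{document}
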